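# Spline Regression on Hyperplanes and Manifolds: Exact Orders and the Price of Maximal Smoothness

Claude

*Autonomous unpublished manuscript*

Least squares estimation with tensor product splines of coordinate degree $M$ is studied when the covariates lie on a submanifold of $\mathbb R^d$. The usual approximation order $M+1$ is then in general not the true one. If every nonzero tangent vector has at least $\delta$ nonzero coordinates, splines with double knots have order $\delta M+1$. With the largest such $\delta$, this is exact on every affine subspace, even for discontinuous piecewise polynomials.

Simple knots, which underlie hierarchical B-splines, behave differently. On a hyperplane parallel to no coordinate axis their exact order is $\lfloor dM/(d-1)\rfloor+1$, whereas all other knot multiplicities give $2M+1$.

These orders are the saturation orders of the truncated least squares estimator. Up to them it attains the minimax rate of the intrinsic dimension, under no further condition on the distribution of the covariates.

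*AMS subject classifications:* 62G08, 62G20, 41A15, 41A25, 41A40.

*Key words and phrases:* approximation order; hierarchical B-splines; intrinsic dimension; least squares estimate; saturation.

## 1. INTRODUCTION

Consider i.i.d. pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x)=E(Y\mid X=x)$. Given a linear space $\mathcal F$ of functions and a level $\beta>0$, the truncated least squares estimator $m_n$ is defined by
$$
\tilde m_n\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n|f(X_i)-Y_i|^2,\qquad m_n=(\tilde m_n\vee(-\beta))\wedge\beta. \tag{1}
$$
Kohler (1999) proved strong universal consistency of such estimators, with $\beta=\beta_n\to\infty$, when $\mathcal F$ is spanned by hierarchical B-splines selected from the data.

Two of his motivations lead to the present paper. One is that data lying in a hyperplane allow a space which is particularly suited to that hyperplane. The other is that splines, unlike piecewise polynomials, give smooth estimates. We ask: *How well do splines on a grid in $\mathbb R^d$ perform on a hyperplane, and does their smoothness cost anything there?*

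Say that spaces of mesh width $h$ have *order* $r$ on a set if they approximate smooth functions there with error $O(h^r)$. The order is *exact* if some smooth function has error at least a constant times $h^r$. On a cube, splines and piecewise polynomials of coordinate degree $M$ both have exact order $M+1$. On a hyperplane the orders can be larger, and they can differ from each other.

**Example 1.** Let $d=2$ and $M=1$. On the diagonal $x_1=x_2$, products of hat functions span all continuous piecewise quadratics. Hence bilinear splines have order 3 there.

This suggests that the order is determined by the polynomials which the restricted space contains. The next example shows that it is not.

**Example 2** (Compositional Data). Let $X$ consist of three proportions, so that $x_1+x_2+x_3=1$. On this plane every quadratic is the restriction of a trilinear polynomial; for instance, $x_1^2=x_1(1-x_2-x_3)$. Nevertheless, continuous trilinear splines have only order 2. Our theorems give the following exact orders.

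| Degree $M$ | 1 | 2 | 3 | 4 | general |
|---|---|---|---|---|---|
| Splines in $x_1,x_2$ only | 2 | 3 | 4 | 5 | $M+1$ |
| All three variables, simple knots | 2 | 4 | 5 | 7 | $\lfloor 3M/2\rfloor+1$ |
| All three variables, double knots | 3 | 5 | 7 | 9 | $2M+1$ |
| All three variables, no continuity | 3 | 5 | 7 | 9 | $2M+1$ |

For cubic splines the best rates of the $L_2$ risk in the first three rows are $n^{-4/5}$, $n^{-5/6}$ and $n^{-7/8}$. Thus keeping the redundant covariate improves the rate. The last continuous derivative costs a power of $n$, and the other derivatives cost nothing.

### 1.1. Discussion of Related Work

Rates for tensor product spline regression are given in Stone (1994) and Györfi *et al.* (2002, Chap. 15), for smoothness $p\le M+1$. Adaptation to a $k$-dimensional manifold is known for local polynomial estimators (Bickel and Li (2007)). Binev *et al.* (2007) treat piecewise polynomials under general designs, with rates expressed through approximation classes. The rate $n^{-2p/(2p+k)}$ is therefore familiar. The new point is the range of $p$ in which splines of a given degree attain it.

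The closest approximation results are those on ambient B-splines by Lehmann *et al.* (2019) and Maier (2020). There a function is extended constantly along normals, approximated in $\mathbb R^d$, and restricted again. This transfers the order $M+1$ to the manifold. Theorems 1 and 2 go beyond that order.

The restrictions of tensor product *polynomials* to a linear subspace form an external zonotopal space (Holtz and Ron (2011); see also Ardila and Postnikov (2010)). The known description of these spaces essentially gives the discontinuous, flat case of Theorem 1. What remains difficult is to join the pieces smoothly. That smooth splines may fall short of the order suggested by their polynomials was discovered by de Boor and Höllig (1983) for $C^1$ cubics on a three-direction mesh. Theorem 2(b) is a phenomenon of the same kind.

We borrow polar forms (Ramshaw (1989)), the multilevel telescoping of Kraft (1997) and Kohler (1999), and the leave-one-out argument of Mourtada *et al.* (2021). Our treatment of barely intersected cells is related to the extension of outer B-splines by Höllig *et al.* (2001).

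### 1.2. Organization of the Paper

Sections 2 and 3 state the approximation results for multiple and for simple knots, and Section 4 states the rates of convergence. Section 5 collects the tools for the proofs, which occupy Sections 6–8. A risk bound for (1) is proved in the Appendix.

## 2. TENSOR PRODUCT SPLINES WITH MULTIPLE KNOTS

Fix $d\ge2$ and $M\ge1$, and let $\mathcal P$ be the space of polynomials of degree at most $M$ in each variable. Let $0<h\le1$ and $\nu\in\{1,\dots,M+1\}$. By $S_{h,\nu}$ we denote the tensor product splines on $\mathbb R^d$ of degree $M$ with knots $h\mathbb Z$, each of multiplicity $\nu$. They agree with an element of $\mathcal P$ on each *cell* $hj+[0,h)^d$, $j\in\mathbb Z^d$, and are of class $C^{M-\nu}$ in each variable. Here $C^{-1}$ imposes no condition. Thus $S_{h,1}\subset\dots\subset S_{h,M+1}$.

For $p=q+\alpha$ with $q\in\mathbb N_0$ and $0<\alpha\le1$, let $\|f\|_{(p)}$ be the norm of the Hölder space $C^{q,\alpha}(\mathbb R^d)$. The space $C_b^\infty$ consists of the functions which are bounded together with all their derivatives.

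Let $\Sigma\subseteq\mathbb R^d$ be an embedded $C^\infty$ submanifold of dimension $k\ge1$. Define
$$
\delta(\Sigma)=\min\bigl\{\,|\{i:v_i\ne0\}|\ :\ v\ne0\text{ is tangent to }\Sigma\text{ at some point}\bigr\}.
$$
Always $1\le\delta(\Sigma)\le d-k+1$. An affine subspace $V$ is called *oblique* if $\delta(V)=d-k+1$. Equivalently, any $k$ of the coordinates parametrize $V$.

For the statistical application we need lower bounds which ignore barely intersected cells. Let $\Omega$ be an open ball of an affine subspace $V$, and let $\lambda$ be Lebesgue measure on $V$. Let $\Omega_{h,\eta}$ be the union of those sets $C\cap\Omega$, with $C$ a cell, which contain a ball of $V$ of radius $\eta h$. We call $f$ *saturated at order $r$* for $S_{h,\nu}$ on $\Omega$ if there are $c,\eta>0$ such that, for all small $h$,
$$
\inf_{s\in S_{h,\nu}}\int_{\Omega_{h,\eta}}|f-s|\,d\lambda\ \ge\ c\,h^r. \tag{2}
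$$

**Theorem 1.** *Let $\delta=\delta(\Sigma)$ and $r=\delta M+1$.*

(a) *Let $\nu\ge2$, let $\Gamma\subseteq\Sigma$ be compact, and let $0<p\le r$. There is a constant $c$, independent of $f$ and $h$, such that*
$$
\inf_{s\in S_{h,\nu}}\ \sup_{x\in\Gamma}|f(x)-s(x)|\le c\,\|f\|_{(p)}h^p. \tag{3}
$$

(b) *Let $\Sigma=V$ be an affine subspace, and let $v$ be a direction of $V$ with $\delta$ nonzero coordinates. Every $f\in C_b^\infty$ with $\partial_v^rf\not\equiv0$ on $\Omega$ is saturated at order $r$, for every $\nu\ge1$.*

**Example 3.** Let $\Sigma$ be any submanifold with $2k\le d$. For almost every rotation $O$ we have $\delta(O\Sigma)\ge d-2k+1$. Indeed, the unit tangent bundle of $\Sigma$ has dimension $2k-1$. In its product with the rotation group, the condition that $2k$ given coordinates of $Ov$ vanish defines a submanifold of codimension $2k$. This submanifold projects to a null set of rotations. So after a random rotation of the covariates, double knots give order at least $(d-2k+1)M+1$.

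*Remark 1.* Flatness is needed in (b). On the curve $(t,t,t^{M+1},\dots,t^{(M+1)^{d-2}})$, the elements of $\mathcal P$ which do not involve $x_1$ yield all polynomials in $t$ of degree below $(M+1)^{d-1}$. Blending local Taylor polynomials with the B-splines in $x_1$ gives order $(M+1)^{d-1}$.

## 3. SIMPLE KNOTS—HIERARCHICAL B-SPLINES

Put $h_l=h_0/\max\{2,M\}^l$ with $0<h_0\le1$. The B-splines of $S_{h_l,1}$ are said to have level $l$. For bounded sets $D_1\supseteq\dots\supseteq D_J$, the hierarchical space $S_{\mathbf D}$ is spanned by the B-splines of level $l$ with support in $D_l$, $1\le l\le J$. Following Kohler (1999), let $D_l^0$ be the set of points $x$ such that every B-spline of level $l$ not vanishing at $x$ has its support in $D_l$.

**Theorem 2.** *Let $V$ be an oblique affine subspace of dimension $k$, and let $r=\lfloor dM/k\rfloor+1$.*

(a) *Let $0<p\le r$. Then* (3) *holds with $\nu=1$ and $\Gamma=V$. Moreover, for every $\mathbf D$ and every $f$ with $\|f\|_{(p)}<\infty$ there is $s\in S_{\mathbf D}$ such that*
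$$
|f(x)-s(x)|\le c\,\|f\|_{(p)}h_l^p\qquad(x\in V\cap D_1^0\cap\dots\cap D_l^0,\ 1\le l\le J). \tag{4}
$$
*The constant depends only on $V$, $M$ and $p$.*

(b) *Let $k=d-1$, so that $V=\{x:\theta\cdot x=\theta_0\}$ with $\theta_1\cdots\theta_d\ne0$. Put*
$$
\mathcal L=\prod_{i<j}\bigl(\theta_i^{-1}\partial_i-\theta_j^{-1}\partial_j\bigr)^r .
$$
*Every $f\in C_b^\infty$ with $\mathcal Lf\not\equiv0$ on $\Omega$ is saturated at order $r$ for $S_{h,1}$.*

The conditions of Theorems 1(b) and 2(b) hold for $f(x)=\cos(\xi\cdot x)$ with almost every $\xi$. Since $S_{\mathbf D}\subset S_{h_J,1}$, the lower bound also applies to hierarchical spaces with finest mesh width $h$.

*Remark 2.* The exact order is now known for every hyperplane and every $\nu$. A hyperplane parallel to an axis has $\delta=1$ and order $M+1$. On any other hyperplane the order is
$$
M+1+\Bigl\lfloor\frac M{d-1}\Bigr\rfloor\quad\text{if }\nu=1,\qquad\qquad 2M+1\quad\text{if }\nu\ge2 .
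$$
These numbers differ precisely when $d\ge3$. On oblique lines the exact order is $dM+1$ for all $\nu$. We do not determine the exact order of simple knots for $1<k<d-1$, nor exact orders on curved manifolds.

## 4. RATES OF CONVERGENCE

Let $m_n$ be given by (1) with $\mathcal F=S_{h,\nu}$. The minimizer is not unique, and any measurable choice is allowed. Write
$$
\mathcal R_n=E\int|m_n-m|^2\,d\mu .
$$

**Theorem 3.** *Assume either that $\nu\ge2$ and $r=\delta(\Sigma)M+1$, or that $\nu=1$, $\Sigma$ is an oblique affine subspace and $r=\lfloor dM/k\rfloor+1$.*

(a) *Let $\Gamma\subseteq\Sigma$ be compact and $0<p\le r$. There is a constant $c$, depending only on $\Sigma,\Gamma,M,p$, such that*
$$
\mathcal R_n\le c\Bigl(\|m\|_{(p)}^2\,h^{2p}+\frac{\sigma^2+\beta^2}{nh^k}\Bigr) \tag{5}
$$
*whenever $\mu(\Gamma)=1$, $\operatorname{Var}(Y\mid X)\le\sigma^2$ and $|m|\le\beta$.*

(b) *Let $\Sigma$ be affine and let $X$ be uniform on a ball $\Omega$ of $\Sigma$. Let $Y-m(X)$ be standard normal and independent of $X$. Suppose that $m\in C_b^\infty$ is saturated at order $r$ and that $\beta\ge\|m\|_\infty+1$. If $h=h(n)\to0$ and $nh^k/\log n\to\infty$, then for some $c>0$ and all large $n$,*
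$$
\mathcal R_n\ge c\Bigl(h^{2r}+\frac1{nh^k}\Bigr). \tag{6}
$$

With $h=n^{-1/(2p+k)}$, (5) gives the rate $n^{-2p/(2p+k)}$, which is minimax in dimension $k$ (Stone (1982)). The manifold enters the estimator only through this choice of $h$. In the cases covered by Theorems 1(b) and 2(b), (6) shows that no sequence of mesh widths as in (b) improves on $n^{-2r/(2r+k)}$, even for one fixed cosine function. The constants depend on $d$ and $\Sigma$, and we make no claim about their size.

**Example 4.** Refine around the data until $X_1,\dots,X_n\in D_J^0$, where $h_J=h$. Then $S_{\mathbf D}$ is a subspace of $S_{h,1}$ with the same restriction to the data. A least squares fit over $S_{\mathbf D}$ is therefore a least squares fit over $S_{h,1}$. Hence Theorem 3 applies to this data-dependent hierarchical estimator.

## 5. PRELIMINARIES TO THE PROOFS

The letter $c$ denotes positive constants independent of $h$ and $n$, whose value may change. We write $U(x,\rho)$ for a ball in the ambient space, and $|F|_{l,U}$ for the largest supremum over $U$ of a partial derivative of order $l$.

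We use two standard facts (see Schumaker (1981), Chaps. 4, 6 and 12).

First, for each degree there is a quasi-interpolant
$$
Qg=\sum_{j\in\mathbb Z}\Lambda(g(\cdot+j))\,B(\cdot-j)
$$
which reproduces the polynomials of that degree. Here $B$ is the cardinal B-spline and $\Lambda$ is a finite combination of point evaluations. We reserve $Q$ for degree $M$. Its scaled tensor product $Q_h$ maps into $S_{h,1}$, reproduces $\mathcal P$, and satisfies $|Q_hF(x)|\le c|F|_{0,U(x,ch)}$.

Second, a B-spline coefficient of $s\in S_{h,1}$ is at most $c$ times the supremum of $|s|$ on the support of that B-spline.

We also need a count of cells. If $\Omega$ is a ball of a $k$-dimensional affine subspace $V$ and $\eta$ is small enough, then
$$
\Omega_{h,\eta}\text{ consists of at least }ch^{-k}\text{ sets }C\cap\Omega. \tag{7}
$$
To see this, remove the points of $\Omega$ within distance $\eta h$, measured in $V$, of $\partial\Omega$ or of a knot hyperplane not parallel to $V$. They have measure $O(\eta)$. The remaining points belong to $\Omega_{h,\eta}$, and each cell contributes measure $O(h^k)$.

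The first lemma is the only place where double knots are needed.

**Lemma 1.** *Let $w\in C^{M-2}(\mathbb R)$ be a compactly supported piecewise polynomial with integer breakpoints and degree at most $a$, where $a\ge M$. Then*
$$
w(t)=\sum_{b=0}^{a-M}t^b\psi_b(t),
$$
*where the $\psi_b$ are functions of the same kind of degree at most $M$.*

*Proof.* Let $g(t)=t_+^M-(t-1)_+^M$, let $Q'$ be the quasi-interpolant of degree $M-1$, and put $\psi=g-Q'g$. On either side of $[0,1)$, $g$ is a polynomial of degree at most $M-1$. Hence $\psi$ has compact support. It is of class $C^{M-2}$, and its coefficient of $t^M$ is 1 on $[0,1)$ and 0 elsewhere.

If $a>M$, let $c_j$ be the coefficient of $t^a$ in $w$ on $[j,j+1)$. Then $w(t)-t^{a-M}\sum_jc_j\psi(t-j)$ has degree at most $a-1$. Induction on $a$ finishes the proof. ∎

The next two lemmas explain the number $dM/k$ from the two sides.

**Lemma 2.** *Let $V$ be oblique of dimension $k$ and let $N=\lfloor dM/k\rfloor$. There is a linear map $\mathcal E$ from the polynomials of total degree at most $N$ on $V$ into $\mathcal P$ such that $\mathcal Eg=g$ on $V$ and*
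$$
\sup_{U(z,\rho)}|\mathcal Eg|\le c\sup_{V\cap U(z,\rho)}|g|\qquad(z\in V,\ \rho>0). \tag{8}
$$

*Proof.* Write the sequence $1,\dots,d$ down $M$ times in a row. Cut off $N$ consecutive blocks $I_1,\dots,I_N$ of length $k$. Each block consists of $k$ distinct indices, and each index occurs in at most $M$ blocks. Let $\pi_jx$ be the point of $V$ which agrees with $x$ in the coordinates $I_j$.

Let $\hat g$ be the polar form of $g$, that is, the symmetric multiaffine function on $V^N$ with $\hat g(y,\dots,y)=g(y)$. Define
$$
\mathcal Eg(x)=\hat g(\pi_1x,\dots,\pi_Nx).
$$
At most $M$ of the arguments depend on $x_i$, so $\mathcal Eg\in\mathcal P$. For $x\in V$ all arguments equal $x$. Finally, $\mathcal E$ commutes with translations along $V$ and with dilations about points of $V$. Thus (8) reduces to one fixed ball, where it holds by finite dimensionality. ∎

**Lemma 3.** *Let $r$ be an integer with $r>dM/(d-1)$. For each $i$ fix an index $i'\ne i$. There are polynomials $A_{i,b}$ in the differences $\zeta_j-\zeta_l$ such that*
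$$
\prod_{i<j}(\zeta_i-\zeta_j)^r=\sum_{i=1}^d\ \sum_{b=0}^{r-M-1}A_{i,b}(\zeta)\,\zeta_{i'}^{\,b}\,\zeta_i^{M+1}. \tag{9}
$$

*Proof.* The assumption says that $d(r-M)\ge r+1$. So we can choose integers $0\le e_i\le r-M$ with sum $r+1$. For distinct $\zeta_i$, the residues of $t^r\prod_j(t-\zeta_j)^{-e_j}$ add up to 1.

By Leibniz' rule, the residue at $\zeta_i$ is a linear combination of terms
$$
\zeta_i^{r-a}\prod_{j\ne i}(\zeta_i-\zeta_j)^{-a_j},\qquad 0\le a\le e_i-1,\quad 0\le a_j\le e_i+e_j-1\le r .
$$
Multiplication by the left-hand side of (9) clears the denominators. Each power $\zeta_i^{r-a}$ has the form $\zeta_i^{M+1}\zeta_i^b$ with $0\le b\le r-M-1$. Expanding $\zeta_i^b=(\zeta_{i'}+(\zeta_i-\zeta_{i'}))^b$ gives (9). ∎

The last lemma is a variant of Theorem 1 of Mourtada *et al.* (2021) which allows an arbitrary minimizer.

**Lemma 4.** *Suppose that $\mu(\Gamma)=1$, that $\mathcal F|_\Gamma$ has dimension at most $K$, that $\operatorname{Var}(Y\mid X)\le\sigma^2$ and that $|m|\le\beta$. Then the estimator* (1) *satisfies*
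$$
\mathcal R_n\le8\inf_{f\in\mathcal F}\int|f-m|^2d\mu+(12\sigma^2+8\beta^2)\frac K{n+1}.
$$

## 6. PROOF OF THEOREM 1

For $I\subseteq\{1,\dots,d\}$ split $x=(x_I,x_{I^c})$. Let $1\le\delta\le d$. Call a compact set $\Gamma$ *$\delta$-regular* if for each $I$ with $0<|I|<\delta$ there is a smooth, compactly supported map $\gamma_I$ with
$$
x_I=\gamma_I(x_{I^c})\qquad(x\in\Gamma).
$$
The projection of such a set onto the coordinates $I^c$ is $(\delta-|I|)$-regular.

The idea of the proof is to expand the error of $Q_h$ and to express its excess powers of $x_I$ through the other coordinates.

**Lemma 5.** *Let $d\ge1$, let $\Gamma\subset\mathbb R^d$ be $\delta$-regular, and let $r=\delta M+1$. There are constants $c,N$ and linear maps $\Pi_h:C^\infty(\mathbb R^d)\to S_{h,2}$ with the following properties. For every $x\in\mathbb R^d$, $\Pi_hF(x)=0$ if $F$ vanishes on $U(x,ch)$. For $x\in\Gamma$,*
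$$
|F(x)-\Pi_hF(x)|\le c\sum_{l=0}^Nh^{\max\{r,l\}}|F|_{l,U(x,ch)}. \tag{10}
$$

*Proof.* We use induction on $\delta$, simultaneously for all $d$. By Peano's theorem,
$$
(g-Qg)(t)=\int\mathcal K(t,u)\,g^{(M+1)}(u)\,du .
$$
The kernel is bounded, vanishes for $|t-u|\ge c$, and satisfies $\mathcal K(t+1,u+1)=\mathcal K(t,u)$. For $a\ge M+1$ put
$$
w_a(t)=\int_0^1\mathcal K(t,u)\frac{u^{a-M-1}}{(a-M-1)!}\,du .
$$
This function has compact support. It equals $g-Qg$ for a piecewise polynomial $g\in C^M$ of degree $a$ with breakpoints 0 and 1. Lemma 1 therefore gives $w_a(t)=\sum_{b=0}^{a-M}t^b\psi_{a,b}(t)$.

Let $R_i$ be the operator $\mathrm{id}-Q$, scaled by $h$ and acting on $x_i$, and let $R_I=\prod_{i\in I}R_i$. Since $Q_h=\prod_i(\mathrm{id}-R_i)$,
$$
F=Q_hF-\sum_{I\ne\emptyset}(-1)^{|I|}R_IF. \tag{11}
$$
Apply the Peano formula in each variable of $I$. On each cube $hj+[0,h)^I$, expand $\prod_{i\in I}\partial_i^{M+1}F$ in these variables about $hj$. This yields
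$$
R_IF(x)=\sum_{j\in\mathbb Z^I}\sum_ah^{|a|}\,\partial^aF(hj,x_{I^c})\prod_{i\in I}w_{a_i}(x_i/h-j_i)+O\bigl(h^l|F|_{l,U(x,ch)}\bigr), \tag{12}
$$
where $l=\max\{r,(M+1)|I|\}$. The inner sum runs over $a\in\mathbb N^I$ with all $a_i\ge M+1$ and $|a|<r$. It is empty when $|I|\ge\delta$. In particular, $\Pi_h=Q_h$ works for $\delta=1$.

Now let $0<|I|<\delta$. For multi-indices $b$ with $0\le b_i\le a_i-M$ set
$$
\Psi_{a,b,j}(x_I)=\prod_{i\in I}\psi_{a_i,b_i}(x_i/h-j_i),\qquad
G_{a,b,j}(y)=h^{|a|-|b|}\,(\gamma_I(y)-hj)^b\,\partial^aF(hj,y).
$$
For $x\in\Gamma$, the double sum in (12) equals $\sum_{a,b,j}\Psi_{a,b,j}(x_I)\,G_{a,b,j}(x_{I^c})$.

Let $\Pi_h^I$ be the operator which the induction hypothesis provides for the projection of $\Gamma$. Its order is $r-M|I|$. Define
$$
\Pi_hF(x)=Q_hF(x)-\sum_{0<|I|<\delta}(-1)^{|I|}\sum_{a,b,j}\Psi_{a,b,j}(x_I)\,(\Pi_h^IG_{a,b,j})(x_{I^c}).
$$
The two factors in each term depend on disjoint sets of variables, so $\Pi_hF\in S_{h,2}$. At a given $x$ only boundedly many terms are nonzero, and they have $|x_I-hj|\le ch$. The locality assertion follows.

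Fix $x\in\Gamma$ and one of these terms. On $U(x_{I^c},ch)$ we have $|\gamma_I(y)-hj|\le ch$. By Leibniz' rule, $\partial^\alpha G_{a,b,j}$ is bounded there by a sum of terms
$$
c\,h^{|a|-|b|+(|b|-|\alpha'|)_+}\,|F|_{|a|+|\alpha''|,\,U(x,ch)},\qquad\alpha'+\alpha''=\alpha .
$$
In the bound for $G_{a,b,j}-\Pi_h^IG_{a,b,j}$, such a term appears with $h$ raised to the total power
$$
\max\{r-M|I|,|\alpha|\}+|a|-|b|+(|b|-|\alpha'|)_+ .
$$
This is at least $r$, because $|a|-|b|\ge M|I|$. It is also at least $|\alpha|+|a|-|\alpha'|=|a|+|\alpha''|$, which is the order of the derivative of $F$ involved. Together with (11) and (12), this proves (10). ∎

*Proof of* (a). For $|I|<\delta$, the map $x\mapsto x_{I^c}$ is an immersion of $\Sigma$, so locally it has a smooth left inverse. Hence $\Gamma$ is covered by finitely many open balls $U_i$ for which $\Gamma\cap\overline{U_i}$ is $\delta$-regular. Choose smooth functions $\chi_i$ with compact support in $U_i$ whose sum is 1 on $\Gamma$.

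Take a smooth, compactly supported kernel with integral 1 and vanishing moments of orders $1,\dots,r$. Let $F_i$ be the convolution of $\chi_if$ with this kernel at scale $h$. Then
$$
\|F_i-\chi_if\|_\infty\le c\|f\|_{(p)}h^p,\qquad |F_i|_{l,\mathbb R^d}\le c\|f\|_{(p)}h^{-(l-p)_+}.
$$
Apply Lemma 5 to $F_i$ and $\Gamma\cap\overline{U_i}$. Since $\max\{r,l\}-(l-p)_+\ge p$, we obtain $s_i\in S_{h,2}$ with $|s_i-\chi_if|\le c\|f\|_{(p)}h^p$ on $\Gamma\cap\overline{U_i}$.

For small $h$, both $s_i$ and $\chi_if$ vanish outside $U_i$. So $s=\sum_is_i$ satisfies (3). For the remaining $h\le1$ take $s=0$.

*Proof of* (b). Normalize $|v|=1$. After shrinking $\Omega$ we may assume that $|\partial_v^rf|\ge c$ on $\Omega$. Along a line with direction $v$, an element of $\mathcal P$ has degree at most $\delta M=r-1$.

Consider a ball of radius $\eta h$ contained in some $C\cap\Omega$. At each point of the concentric ball of half the radius, take the $r$th difference with step $\eta hv/(2r)$. It vanishes for every $s\in S_{h,\nu}$, and it has modulus at least $ch^r$ for $f$. Integrating shows that the integral of $|f-s|$ over the ball is at least $ch^{r+k}$. Now (7) gives (2). ∎

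## 7. PROOF OF THEOREM 2

*Proof of* (a). Assume $\|f\|_{(p)}\le1$. For $z\in V$ let $T_z$ be the Taylor polynomial of $f|_V$ at $z$ of degree $q$, and note that $q\le r-1$. With $\pi$ the orthogonal projection onto $V$, define
$$
F(x)=(\mathcal ET_{\pi x})(x)\qquad(x\in\mathbb R^d).
$$
Then $F=f$ on $V$. If $z\in V$ and $x\in U(z,\rho)$, both $T_z$ and $T_{\pi x}$ are within $c\rho^p$ of $f$ on $V\cap U(z,\rho)$. By (8),
$$
|F-\mathcal ET_z|\le c\rho^p\quad\text{on }U(z,\rho).
$$
Since $Q_h$ reproduces $\mathcal ET_z$, it follows for each fixed $c'$ that
$$
|F(x)-Q_hF(x)|\le ch^p\qquad\text{if }\operatorname{dist}(x,V)\le c'h. \tag{13}
$$
This proves (3).

For (4), put $g_1=Q_{h_1}F$ and $g_i=Q_{h_i}F-Q_{h_{i-1}}F$ for $i\ge2$. Expand $g_i$ in the B-splines of level $i$, and let $\tilde g_i$ retain the terms with support in $D_i$. Then $s=\sum_{i\le J}\tilde g_i$ belongs to $S_{\mathbf D}$.

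At $x\in V\cap D_1^0\cap\dots\cap D_l^0$, the first $l$ terms add up to $Q_{h_l}F(x)$. For $i>l$, (13) and the bound on B-spline coefficients give $|\tilde g_i(x)|\le ch_i^p$. Summing the geometric series proves (4).

*Proof of* (b). For $d=2$ the assertion is Theorem 1(b), so let $d\ge3$.

Normalize $\min_{1\le i\le d}|\theta_i|=1$, take $\theta_ix_i$ as new coordinates, and translate. Then $V=\{\ell=0\}$ with $\ell(x)=\sum_ix_i$, and $\mathcal L=\prod_{i<j}(\partial_i-\partial_j)^r$. The cells become boxes with side lengths in $[h,ch]$, and we take them closed. The change of coordinates affects only $\eta$ and the constants.

Fix $\varphi\in C_c^\infty(\Omega)$ with $\int\varphi\,\mathcal Lf\,d\lambda\ne0$. Let $s\in S_{h,1}$, with polynomial piece $P_C$ on the cell $C$. Only cells within distance $ch$ of $\operatorname{supp}\varphi$ will be considered.

Call $C$ *cut* if $\min_C\ell<0<\max_C\ell$. Call it *good* if $\min_C\ell\le-h/2$ and $\max_C\ell\ge h/2$. In a good cell, the diagonal from the lowest to the highest vertex meets $V$ at distance at least $ch$ from the boundary. Hence, for a suitable $\eta$ and small $h$, the sections $C\cap V$ of good cells lie in $\Omega_{h,\eta}$ up to null sets.

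For a cut cell $C$, let $U_C$ be a ball of radius $ch$, centred in $C\cap V$, which contains all cells touching $C$. Put
$$
\varepsilon(C)=h^{r+1}+h^{1-d}\sum_{C'\text{ good},\ C'\cap C\ne\emptyset}\ \int_{C'\cap V}|f-s|\,d\lambda .
$$
Then
$$
h^{d-1}\sum_C\varepsilon(C)\le c\,\Theta,\qquad\text{where }\ \Theta=h^{r+1}+\int_{\Omega_{h,\eta}}|f-s|\,d\lambda. \tag{14}
$$
We will bound the jumps of the spline by $\Theta$, and then use Lemma 3 to bound $\int\varphi\,\mathcal Lf\,d\lambda$ by the jumps.

*Step 1: good cells.* Let $C'$ be a good cell touching $C$. Compare $f$ with its Taylor polynomial of degree $r$, and use the equivalence of norms on polynomials of bounded degree. This gives
$$
|P_{C'}-f|\le c\,\varepsilon(C)\quad\text{on }V\cap U_C. \tag{15}
$$
Suppose two such cells $C',C''$ share a facet in $\{x_i=u\}$. Because the knot is simple,
$$
P_{C'}-P_{C''}=(x_i-u)^Mg,
$$
where $g$ does not depend on $x_i$.

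The set $V\cap U_C$ contains a ball of $V$ of radius $ch$ on which $|x_i-u|\ge ch$. On this ball, $|g|\le ch^{-M}\varepsilon(C)$ by (15). Its projection along the $i$th axis contains a ball of $\mathbb R^{d-1}$ of radius $ch$. So the bound on $g$ extends to all of $U_C$, and
$$
|P_{C'}-P_{C''}|\le c\,\varepsilon(C)\quad\text{on }U_C. \tag{16}
$$

*Step 2: the other cut cells.* Let $C$ be cut but not good. By symmetry, assume that its lowest vertex $z$ satisfies $-h/2<\ell(z)<0$. Let $C_i$ be the cell one step below $C$ in direction $i$. For $i\ne1$, let $C_{1i}$ be the cell one step below in both directions 1 and $i$. Since $d\ge3$, all these cells are good. The $C_i$ are the only cut cells which share a facet with $C$.

Applying (16) twice, by way of $C_{1i}$, gives $|P_{C_i}-P_{C_1}|\le c\,\varepsilon(C)$ on $U_C$.

Expand $P_C-P_{C_1}$ in powers $(x-z)^\alpha$. The polynomial $P_C-P_{C_i}$ is divisible by $(x_i-z_i)^M$. So if $\alpha_i<M$ for some $i$, the coefficient of $(x-z)^\alpha$ equals that in $P_{C_i}-P_{C_1}$. It is therefore at most $ch^{-|\alpha|}\varepsilon(C)$ in modulus.

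Only $\alpha=(M,\dots,M)$ remains. The B-spline whose support has lowest vertex $z$ is a nonzero multiple of $\prod_i(x_i-z_i)^M$ on $C$, and it vanishes on all other cut cells. Subtract from $s$ the multiple of this B-spline which makes the remaining coefficient zero.

Doing this for each such cell produces $\tilde s\in S_{h,1}$, with pieces $\tilde P_C$. By (15), (16) and the coefficient bounds, every cut cell satisfies
$$
|\tilde s-f|\le c\,\varepsilon(C)\quad\text{on }C\cap V. \tag{17}
$$
Likewise, on the common facet of any two cut cells $C,C'$,
$$
|\partial^\alpha(\tilde P_C-\tilde P_{C'})|\le ch^{-|\alpha|}\bigl(\varepsilon(C)+\varepsilon(C')\bigr). \tag{18}
$$

*Step 3: the jumps determine $\mathcal L\tilde s$.* Let $0\le b\le r-M-1$. Since $r-M-1=\lfloor M/(d-1)\rfloor$ and $d\ge3$, we have $b\le M-1$. As a distribution on $\mathbb R^d$, $\partial_{i'}^b\partial_i^{M+1}\tilde s$ is therefore a measure on the knot hyperplanes $\{x_i=u\}$ with continuous densities $J_{i,b,u}$. These densities are the jumps of $\partial_{i'}^b\partial_i^M\tilde s$.

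Substitute $\zeta=\partial$ in (9) and apply both sides to $\tilde s$. Test against $\varphi(\pi x)\rho_t(\ell(x))$, where $\rho_t$ is an approximate identity on $\mathbb R$. The operators $\mathcal L$ and $A_{i,b}(\partial)$ differentiate only along $V$, so their adjoints act only on $\varphi$. Letting $t\to0$, we obtain
$$
\int_V\tilde s\,\mathcal L^*\varphi\,d\lambda=\sqrt{\frac d{d-1}}\ \sum_{i,b,u}\int_{V\cap\{x_i=u\}}J_{i,b,u}\;A_{i,b}(\partial)^*\varphi , \tag{19}
$$
with $(d-2)$-dimensional measure on the right.

Almost every point of $V\cap\{x_i=u\}$ lies in the interior of a facet, and both cells at such a facet are cut. By (18) and $M+b+1\le r$, this facet contributes at most
$$
c\,h^{d-2}h^{-M-b}\bigl(\varepsilon(C)+\varepsilon(C')\bigr)\le c\,h^{-r}h^{d-1}\bigl(\varepsilon(C)+\varepsilon(C')\bigr).
$$
Combining (14), (17) and (19) gives
$$
0<\Bigl|\int\varphi\,\mathcal Lf\,d\lambda\Bigr|=\Bigl|\int f\,\mathcal L^*\varphi\,d\lambda\Bigr|\le c\,\Theta+c\,h^{-r}\Theta .
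$$
Thus $\Theta\ge ch^r$, with $c$ independent of $s$. For small $h$ this implies (2). ∎

## 8. PROOF OF THEOREM 3

*Proof of* (5). At most $ch^{-k}$ cells meet $\Gamma$, so $S_{h,\nu}|_\Gamma$ has dimension at most $ch^{-k}$. Combine Lemma 4 with Theorem 1(a) or Theorem 2(a).

*Proof of* (6). Put $\tau=1/(nh^k)$ and $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$. Let $G=\Omega_{h,\eta}$, with $\eta$ so small that both (2) and (7) hold. Then $\mu(G)\ge c$.

Fix a unisolvent set for the polynomials of degree at most $dM$ on $V$, and small disjoint balls around its points. Place a scaled copy of this configuration inside each set $C\cap\Omega$ of $G$. If the original balls are small enough, their copies $W_j$, which have radius $ch$, satisfy
$$
\sup_{C\cap\Omega}P^2\le c\sum_j\inf_{W_j}P^2\qquad(P\in\mathcal P).
$$
Let $A_n$ be the event that each of these $O(h^{-k})$ balls contains at least half its expected number of sample points. Chernoff's bound and $nh^k/\log n\to\infty$ give $P(A_n)\to1$. On $A_n$, every spline which vanishes at the data vanishes on $G$, and
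$$
\int_Gs^2\,d\mu\le c\|s\|_n^2\qquad(s\in S_{h,\nu}). \tag{20}
$$

We treat the variance first. Fix $x\in G$. On $A_n$ the value $\tilde m_n(x)$ is uniquely determined. It equals $\sum_i\omega_iY_i$, with weights that depend only on $x$ and the covariates and that reproduce splines.

Choose a B-spline $B\in S_{h,1}$ with $B(x)\ge(M+1)^{-d}$. From $B(x)=\sum_i\omega_iB(X_i)$ we get
$$
\sum_i\omega_i^2\ge B(x)^2\Big/\sum_iB(X_i)^2 .
$$
The denominator has expectation at most $c/\tau$. By Markov's inequality, for large $n$ there is an event of probability at least $1/3$ on which $\tilde m_n(x)$ is conditionally normal with variance at least $c\tau$. The choice of $\beta$ ensures that $|m_n-m|\ge\min\{1,|\tilde m_n-m|\}$. Integrating over $G$ yields
$$
\mathcal R_n\ge c\tau. \tag{21}
$$

We turn to the bias. Least squares is an orthogonal projection at the data, so $E\|\tilde m_n-m\|_n^2\le c(h^{2r}+\tau)$. Choose a spline $s_0$ with $|s_0-m|\le ch^r$ on $\Omega$, and apply (20) to $\tilde m_n-s_0$. This gives
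$$
E\Bigl(I_{A_n}\int_G|\tilde m_n-m|^2d\mu\Bigr)\le c(h^{2r}+\tau).
$$
Wherever the truncation is active, $|\tilde m_n-m|>1$. Hence
$$
|\tilde m_n-m|\le|m_n-m|+|\tilde m_n-m|^2
$$
everywhere. Integrate this over $G$ and over $A_n$, and apply (2) to the spline $\tilde m_n$. We obtain
$$
c\,h^rP(A_n)\le\sqrt{\mathcal R_n}+c'(h^{2r}+\tau).
$$
For large $n$, (21) gives $\tau\le\sqrt\tau\le c\sqrt{\mathcal R_n}$. Since $h\to0$, it follows that $\mathcal R_n\ge ch^{2r}$. Together with (21) this proves (6). ∎

## APPENDIX: PROOF OF LEMMA 4

Let $\hat f$ be a least squares fit to $n+1$ observations. Let $H$ be the last diagonal entry of the corresponding projection matrix, and put $\epsilon=Y_{n+1}-m(X_{n+1})$. By exchangeability and the bias–variance decomposition at the data,
$$
EH\le\frac K{n+1},\qquad E|(\hat f-m)(X_{n+1})|^2\le\inf_{f\in\mathcal F}\int|f-m|^2d\mu+\frac{\sigma^2K}{n+1}.
$$
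If $Y_{n+1}$ is replaced by $\tilde m_n(X_{n+1})$, then $\tilde m_n$ is a least squares fit to all $n+1$ observations. Linearity of the fitted values therefore gives
$$
(1-H)\,(\tilde m_n-m)(X_{n+1})=(\hat f-m)(X_{n+1})-H\epsilon .
$$
Use this identity and $|m_n-m|\le|\tilde m_n-m|$ when $H\le1/2$. Use $|m_n-m|\le2\beta$ when $H>1/2$. In both cases
$$
|(m_n-m)(X_{n+1})|^2\le8|(\hat f-m)(X_{n+1})|^2+4H\epsilon^2+8H\beta^2 .
$$
Since $H$ depends only on the covariates, taking expectations proves the lemma. ∎

## REFERENCES

1. F. Ardila and A. Postnikov, Combinatorics and geometry of power ideals, *Trans. Amer. Math. Soc.* **362** (2010), 4357–4384.
2. P. J. Bickel and B. Li, Local polynomial regression on unknown manifolds, *IMS Lecture Notes Monogr. Ser.* **54** (2007), 177–186.
3. P. Binev, A. Cohen, W. Dahmen, and R. DeVore, Universal algorithms for learning theory. Part II: Piecewise polynomial functions, *Constr. Approx.* **26** (2007), 127–152.
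4. C. de Boor and K. Höllig, Approximation order from bivariate $C^1$-cubics: A counterexample, *Proc. Amer. Math. Soc.* **87** (1983), 649–655.
5. L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, "A Distribution-Free Theory of Nonparametric Regression," Springer, New York, 2002.
6. K. Höllig, U. Reif, and J. Wipper, Weighted extended B-spline approximation of Dirichlet problems, *SIAM J. Numer. Anal.* **39** (2001), 442–462.
7. O. Holtz and A. Ron, Zonotopal algebra, *Adv. Math.* **227** (2011), 847–894.
8. M. Kohler, Universally consistent regression function estimation using hierarchial B-splines, *J. Multivariate Anal.* **68** (1999), 138–164.
9. R. Kraft, Adaptive and linearly independent multilevel B-splines, *in* "Surface Fitting and Multiresolution Methods," Vanderbilt Univ. Press, Nashville, TN, 1997.
10. N. Lehmann, L.-B. Maier, S. Odathuparambil, and U. Reif, Ambient approximation on hypersurfaces, *Constr. Approx.* **49** (2019), 175–190.
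11. L.-B. Maier, Ambient approximation on embedded submanifolds, *Constr. Approx.* **52** (2020).
12. J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919 (2021).
13. L. Ramshaw, Blossoms are polar forms, *Comput. Aided Geom. Design* **6** (1989), 323–358.
14. L. Schumaker, "Spline Functions: Basic Theory," Wiley, New York, 1981.
15. C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* **10** (1982), 1040–1053.
16. C. J. Stone, The use of polynomial splines and their tensor products in multivariate function estimation, *Ann. Statist.* **22** (1994), 118–184.
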